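# Gaussian layers and optimal thresholding for total variation segmentation with smooth data on uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex relaxation of two-phase segmentation is discretized with continuous, piecewise affine finite elements. We assume that the exact minimizer is unique and strictly stable, that its interface is smooth and stays away from the boundary, and that near the interface the data are smooth and the mesh is a lattice triangulation. The discrete minimizers are then shown to have an asymptotic expansion to all orders in the maximum norm. The jump is replaced by an error function profile of width $\sigma\sqrt h$, where $\sigma$ solves an elliptic equation on the interface. Thresholding at $1/2$ locates the interface with Hausdorff error $\mathcal O(h)$, while every other fixed threshold in $(0,1)$ gives exactly the order $h^{1/2}$. Extrapolation recovers the interface to any prescribed order.

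## 1. Introduction

This article concerns the finite element approximation of minimizers of

$$E(v):=|Dv|(\Omega)+\int_\Omega fv\,dx+I_K(v),\qquad K:=\{v\in L^1(\Omega):0\le v\le1\},$$

where $I_K$ is the indicator functional of $K$. For an image $g$ and gray values $c_1,c_2$, the choice $f=\alpha((c_1-g)^2-(c_2-g)^2)$ gives the convex formulation of two-phase segmentation of Chan, Esedoglu and Nikolova [10]. Almost every superlevel set of a minimizer is an optimal segmentation, so the choice of a threshold is irrelevant in the continuous problem. Bartels and Milicevic [2] minimize $E$ over piecewise affine finite elements and bound the energy error by $ch^{1/2}$. They then threshold at a level $\gamma$, which is a free parameter of their Algorithm 7.3. Discrete minimizers are blurred, however, and their level sets differ. The energy estimate does not tell how accurate these sets are, or which one should be taken.

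Convergence of this discretization goes back to Bellettini, Paolini and Verdi [5]. Convergence rates have mostly been studied for the related Rudin–Osher–Fatemi model, where they concern energies and $L^2$-norms. We refer to [17, 3] for finite differences and conforming elements, and to [9, 4] for Crouzeix–Raviart elements and graded meshes. Caillaud and Chambolle [7] quantified the effect of blur for a straight diagonal discontinuity, for which isotropic finite differences have an energy error of order $h^{2/3}$. Berkels, Effland and Rumpf [6] bound the misclassified area a posteriori, using a different, strictly convex relaxation. Closest to our results are the interface error estimates of Paolini [14] and of Cecon, Paolini and Romeo [8] for nondegenerate minimizers. They treat nonconvex phase field approximations, in which a double well potential prescribes the transition profile, and they rely on barriers and the maximum principle. In the present problem the profile is created by the mesh.

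Our goal is to determine this profile. We assume that the minimizer $u=\chi_\Sigma$ is unique and that its interface $\Gamma$ is smooth and does not meet $\partial\Omega$. We also assume that the operator $L$ of the second variation is positive definite, and that near $\Gamma$ the function $f$ is smooth and the mesh is a lattice triangulation. Theorem 4.2 provides a function $w(x,h)$, smooth up to $h=0$, such that every discrete minimizer $u_h$ satisfies

$$\big\|u_h-\mathcal I_h\Phi\big(w(\cdot,h)/\sqrt h\big)\big\|_{W^{1,\infty}(\Omega)}\le C_Nh^N\qquad\text{for every }N.$$

Here $\Phi$ is the standard normal distribution function and $\mathcal I_h$ denotes nodal interpolation. To leading order $w=r/\sigma$, where $r$ is the signed distance to $\Gamma$ and

$$L\sigma=\kappa(\nu)\,\sigma^{-3}\quad\text{on }\Gamma .$$

The coefficient $\kappa$ is an explicit function of the normal $\nu$, determined by the mesh. Under the same assumptions we obtain the following consequences.

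- For fixed $\gamma\in(0,1)$ the level set $\{u_h=\gamma\}$ is a graph over $\Gamma$ of height $\sqrt h\,\Phi^{-1}(\gamma)\sigma+\mathcal O(h)$. Hence $1/2$ is the only threshold of first order. For this threshold the normals also converge with order $h$, and the energy of the thresholded set converges with order $h^2$.
- The error $\|u-u_h\|_{L^1(\Omega)}$ is exactly of order $h^{1/2}$ and $E(u_h)-E(u)$ is exactly of order $h$. We identify both leading constants.
- The discrete minimizers on $J$ nested meshes determine $\Gamma$ up to $\mathcal O(h^J)$.

Data that jump across $\Gamma$, interfaces that meet the boundary, and unstructured meshes are not covered.

The proof rests on two observations. First, the substitution $v=\Phi(w/\sqrt h)$ turns the discrete Euler–Lagrange equation into an equation for $w$ that depends smoothly on $h$. Second, a continuous, piecewise affine function in the layer is determined, up to two constants, by the directions of its gradients. A discrete calibration controls these directions. It is built on the classical calibration of a stable surface by a foliation; see [11] for related global stability results. The idea of compensating a weak stability estimate by consistency of arbitrarily high order is due to Strang [16].

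Section 2 fixes notation and introduces $\kappa$. Section 3 contains the assumptions and a calibration of the continuous problem. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 applies it to segmentation.

## 2. Preliminaries

### 2.1. Notation

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain. Smooth means $C^\infty$, and $c,C$ are positive constants that do not depend on $h$. For a unit vector $n$ we put $P_n:=\mathrm{Id}-n\otimes n$. We write

$$\Phi(t):=(2\pi)^{-1/2}\int_{-\infty}^te^{-s^2/2}\,ds .$$

The coarea formula and the compactness and Sobolev theorems for $BV$ are used as stated in [1].

### 2.2. Finite element spaces

Let $(\mathcal T_h)$ be a quasiuniform family of conforming, shape regular triangulations of $\Omega$ whose element diameters are comparable to $h$. The space $\mathcal S^1(\mathcal T_h)$ of continuous, piecewise affine functions has the nodal basis $(\varphi_z)_{z\in\mathcal N_h}$. We set $\beta_z:=\int_\Omega\varphi_z\,dx\ge ch^d$.

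A *lattice triangulation* is a conforming triangulation $\widehat{\mathcal T}$ of $\mathbb R^d$ whose set of vertices is a lattice $\Lambda$ with unit cell volume, and which is invariant under translations by $\Lambda$. Examples are equally oriented halved squares, equilateral triangles and the Kuhn triangulation.

Let $T_1,\dots,T_M$ represent the translation classes of simplices, each having $0$ as a vertex. Then $\sum_i|T_i|=1$, and we abbreviate $\langle a\rangle:=\sum_i|T_i|a_i$. Let $V_i$ be the set of vertices of $T_i$, let $\widehat\varphi_k$ be the nodal basis function of $k\in\Lambda$, and put $e_{ik}:=\nabla\widehat\varphi_k|_{T_i}$. Since affine functions are interpolated exactly,

$$\sum_{k\in V_i}e_{ik}=0,\qquad\sum_{k\in V_i}k\otimes e_{ik}=\mathrm{Id}.\tag{1}$$

In $h\widehat{\mathcal T}$ the support of $\varphi_z$ consists of the elements $z-hk+hT_i$ with $k\in V_i$. On such an element $\nabla\varphi_z=e_{ik}/h$. Suppose that $X_h$ equals a constant vector $X_i$ on all translates of $hT_i$. Then (1) gives, for every $\xi\in\mathbb R^d$,

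$$\int \xi\cdot(x-z)\,X_h\cdot\nabla\varphi_z\,dx=h^d\sum_i\sum_{k\in V_i}\int_{T_i}\xi\cdot(Y-k)\,X_i\cdot e_{ik}\,dY=-h^d\,\xi\cdot\langle X\rangle.\tag{2}$$

For a unit vector $n$ we define

$$b_i(n):=P_n\sum_{k\in V_i}\tfrac12(n\cdot k)^2e_{ik},\qquad\kappa(n):=\langle|b(n)|^2\rangle .$$

For unit squares halved along the direction $(1,1)$ this gives $\kappa(n)=\frac14n_1^2n_2^2(n_1+n_2)^2$.

**Lemma 2.1.** *We have $\langle b(n)\rangle=0$. If $n$ is not normal to any side of $\widehat{\mathcal T}$, then $\kappa(n)>0$.*

*Proof.* Let $\widehat Q$ be the nodal interpolant of $Q(Y)=(n\cdot Y)^2/2$. A translation changes $Q$ by an affine function, so $\widehat Q-Q$ is periodic. Hence $P_n\nabla\widehat Q=P_n\nabla(\widehat Q-Q)$ is periodic with mean zero. On $T_i$ it equals $b_i(n)$, which proves the first claim.

If $\kappa(n)=0$, the jump of $\nabla\widehat Q$ across a side is parallel both to $n$ and to the normal of that side. If $n$ is normal to no side, all jumps vanish and $\widehat Q$ is affine. This contradicts the boundedness of $\widehat Q-Q$. □

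## 3. Model problem

Let $f\in L^\infty(\Omega)$. If $E$ has only one minimizer, it is a characteristic function by the coarea formula. Our first assumption is the following.

**(A1)** *The functional $E$ has a unique minimizer $u=\chi_\Sigma$. The set $\Sigma$ is open and lies on one side of $\Gamma:=\partial\Sigma\cap\Omega$, which is a nonempty, smooth, compact hypersurface without boundary. The function $f$ is smooth in a neighborhood of $\Gamma$.*

Let $r$ be the signed distance to $\Gamma$, positive in $\Sigma$, and let $\nu:=\nabla r$ near $\Gamma$. Functions on $\Gamma$ are extended constantly along normals. A smooth function is $\mathcal O(r^j)$ if and only if it equals $r^j$ times a smooth function, so such remainders may be differentiated. A function is called *flat* if it is $\mathcal O(r^j)$ for every $j$.

The first variation of $E$ gives $f=\Delta r$ on $\Gamma$. The second variation is the quadratic form of

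$$L\phi:=-\Delta_\Gamma\phi-(\partial_\nu f+|D^2r|^2)\phi .$$

**(A2)** *We have $\int_\Gamma\phi L\phi\,ds>0$ for all smooth $\phi\not\equiv0$.*

**Remark 3.1.** At a minimizer the second variation is always nonnegative. Suppose that $\chi_\Sigma$ is any minimizer with the regularity required in (A1). Replacing $f$ by $f-\delta r$ adds $\delta\int_\Omega|r||v-u|\,dx$ to $E(v)-E(u)$ and adds $\delta$ to $L$. Uniqueness and (A2) therefore hold after an arbitrarily small perturbation of $f$.

Let $\phi\ge0$ be smooth and not identically zero on any component of $\Gamma$. Then $L^{-1}\phi$ is smooth and strictly positive. Indeed, testing the equation with the negative part of $L^{-1}\phi$ shows by (A2) that $L^{-1}\phi\ge0$, and the strong maximum principle applies.

For a smooth function $\tau>0$ on $\Gamma$ we put $n_\tau:=\nabla(r/\tau)/|\nabla(r/\tau)|$.

**Lemma 3.2.** *We have $f-\operatorname{div}n_\tau=-(r/\tau)L\tau+\mathcal O(r^2)$.*

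*Proof.* The field $a:=\nabla\log\tau$ is orthogonal to $\nu$, and $n_\tau=\nu-ra-\frac12r^2|a|^2\nu+\mathcal O(r^3)$. Thus

$$\operatorname{div}n_\tau=\Delta r-r(\operatorname{div}a+|a|^2)+\mathcal O(r^2)=\Delta r-r\,\Delta_\Gamma\tau/\tau+\mathcal O(r^2).$$

It remains to use that $f=\Delta r$ on $\Gamma$ and that $\partial_\nu\Delta r=-|D^2r|^2$. □

We now fix $\tau_0:=L^{-1}1$ and $m:=n_{\tau_0}$. For a small $\rho_0>0$ let $\psi$ be the function $r/\tau_0$ truncated at $\pm\rho_0$ and continued by these constants to $\overline\Omega$. We put $U_\rho:=\{|\psi|<\rho\}$. By Lemma 3.2 we may assume that

$$-\operatorname{sign}(\psi)(f-\operatorname{div}m)\ge|\psi|/2\quad\text{in }U_{\rho_0}.\tag{3}$$

For $\rho<\rho_0$ we define

$$\mu:=f-\operatorname{div}m\ \text{ in }U_\rho,\qquad\mu:=-\tfrac\rho4\operatorname{sign}(\psi)\ \text{ in }\Omega\setminus U_\rho .$$

**Proposition 3.3** (Calibration)**.** *For every sufficiently small $\rho>0$ and all Lipschitz continuous $v\in K$ we have*

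$$0\le E(v)-E(u)-\int_{U_\rho}(|\nabla v|-m\cdot\nabla v)\,dx-\int_\Omega\mu(v-u)\,dx\le C\|v-u\|_{W^{1,\infty}(\Omega\setminus\overline U_\rho)}.$$

*Proof.* The field $m$ is the unit normal of the level sets of $\psi$, including $\Gamma$. By the divergence theorem the middle expression equals $J^-(v)+J^+(1-v)$, where

$$J^\pm(v):=\int_{\{\pm\psi>\rho\}}\big(|\nabla v|+(\mp f-\tfrac\rho4)v\big)\,dx-\int_{\{\psi=\pm\rho\}}v\,ds .$$

This gives the upper bound. By the symmetry $(v,f)\mapsto(1-v,-f)$ it suffices to prove that $J^-(v)\ge0$.

With $\Sigma_\rho:=\{\psi>-\rho\}$ we have

$$J^-(v)=E(\max\{v,\chi_{\Sigma_\rho}\})-E(\chi_{\Sigma_\rho})-\frac\rho4\int_{\Omega\setminus\Sigma_\rho}v\,dx .$$

By the coarea formula it is therefore enough to show that

$$E(\chi_A)-E(\chi_{\Sigma_\rho})\ge\tfrac\rho4|B|,\qquad B:=A\setminus\Sigma_\rho,\tag{4}$$

for all sets $A\supset\Sigma_\rho$ of finite perimeter.

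Let $\rho_1:=\rho_0/3$. Choose a smooth $\eta:\mathbb R\to[0,1]$ that is supported in $[-2\rho_1,2\rho_1]$ and equals $1$ exactly on $[-\rho_1,\rho_1]$. Put $X:=\eta(\psi)m$. By (3) and continuity there is $\rho_2\in(\rho_1,2\rho_1)$ such that $f-\operatorname{div}X\ge|\psi|/4$ on $\{-\rho_2\le\psi\le0\}$. On the Lipschitz open set $\Omega':=\{\psi<-\rho_2\}$ we have $|X|\le1-c$. For $\rho<\rho_1$ it follows that

$$\begin{aligned}E(\chi_A)-E(\chi_{\Sigma_\rho})&=|D\chi_A|(\Omega)-\int_\Omega X\cdot dD\chi_A+\int_B(f-\operatorname{div}X)\,dx\\&\ge c|D\chi_B|(\Omega')+\tfrac\rho4|B|-C|B\cap\Omega'|,\end{aligned}$$

with constants independent of $\rho$. The Sobolev inequality on $\Omega'$ reads

$$|B\cap\Omega'|^{1-1/d}\le C\big(|D\chi_B|(\Omega')+|B\cap\Omega'|\big).$$

Hence (4) holds whenever $|B|\le\delta_0$, for some $\delta_0>0$ independent of $\rho$.

If $|B|>\delta_0$, then $\|\chi_A-u\|_{L^1(\Omega)}>\delta_0$. Compactness, lower semicontinuity and uniqueness of the minimizer give $E(\chi_A)\ge E(u)+c$ with $c$ independent of $A$ and $\rho$. Since $E(\chi_{\Sigma_\rho})\to E(u)$ as $\rho\to0$, inequality (4) holds in this case too if $\rho$ is small. □

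## 4. Finite element discretization

We denote by $u_h$ an arbitrary minimizer of $E$ in $\mathcal S^1(\mathcal T_h)$. The condition on the meshes is local.

**(A3)** *There is a lattice triangulation $\widehat{\mathcal T}$ such that $\mathcal T_h$ coincides with $h\widehat{\mathcal T}$ in a fixed neighborhood of $\Gamma$.*

From now on (A1)–(A3) are in force, and on $\Gamma$ we write $\kappa$ for $\kappa(\nu)$. The Gauss map of each component of $\Gamma$ is surjective. Each component thus contains a point $s_0$ such that $\nu(s_0)$ is not normal to any side of $\widehat{\mathcal T}$, and $\kappa(\nu(s_0))>0$ by Lemma 2.1.

**Lemma 4.1.** *There is a unique smooth function $\sigma>0$ on $\Gamma$ with*

$$L\sigma=\kappa\,\sigma^{-3}.\tag{5}$$

*Proof.* The function $\tau:=L^{-1}\kappa$ is strictly positive. Its multiple $t\tau$ is a subsolution if $t^4\max\tau^3\le1$ and a supersolution if $t^4\min\tau^3\ge1$. Monotone iteration, cf. [12, Sect. 9.3], gives a smooth solution between such an ordered pair. The difference $\phi$ of two positive solutions satisfies $\int_\Gamma\phi L\phi\,ds\le0$, so it vanishes by (A2). □

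For $d=2$, equation (5) is of Ermakov–Pinney type [15]. Its solution stays positive where $\Gamma$ is aligned with the mesh and $\kappa$ vanishes.

**Theorem 4.2** (Asymptotic expansion)**.** *Assume (A1)–(A3). There is a smooth function $w$ on $\overline\Omega\times[0,1]$ such that $w_0:=w(\cdot,0)$ has the sign of $r$, satisfies $w_0=r/\sigma+\mathcal O(r^2)$, and such that*

$$v_h^*:=\mathcal I_h\Phi\big(w(\cdot,h)/\sqrt h\big)$$

*has the following property. For every $N$ there are $C_N,h_N>0$ such that, for $h\le h_N$ and $\varepsilon\ge0$, every $v_h\in\mathcal S^1(\mathcal T_h)$ with $E(v_h)\le E(u_h)+\varepsilon$ satisfies*

$$\|v_h-v_h^*\|_{L^\infty(\Omega)}\le C_N\big(h^N+h^{-(d+3)/2}\varepsilon^{1/2}\big).$$

*In particular, $\|u_h-v_h^*\|_{W^{1,\infty}(\Omega)}=\mathcal O(h^N)$ for every $N$.*

**Remark 4.3.** The estimate applies to feasible iterates of any solver, provided their energy gap is bounded by a sufficiently high power of $h$. We do not claim that the exponent $(d+3)/2$ is sharp.

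## 5. Construction of the transition layer

### 5.1. The discrete equation

Call a smooth function $w_0$, defined near $\Gamma$, *admissible* if $w_0=r/\sigma+\mathcal O(r^2)$. Let $w(x,h)$ be smooth with $w(\cdot,0)=w_0$ admissible, and let $v_h^*$ be defined as in Theorem 4.2. The starting point is the identity

$$\Phi\Big(\frac{a+ht}{\sqrt h}\Big)-\Phi\Big(\frac a{\sqrt h}\Big)=\sqrt h\,\Phi'\Big(\frac a{\sqrt h}\Big)G(a,t,h),\qquad G(a,t,h):=\int_0^te^{-as-hs^2/2}\,ds ,$$

in which $G$ is smooth up to $h=0$. We define

$$p_i(x,h):=\sum_{k\in V_i}G\Big(w(x,h),\frac{w(x+hk,h)-w(x,h)}h,h\Big)e_{ik}.$$

Difference quotients of smooth functions extend smoothly to $h=0$, and so does $p_i$. The identity above shows that

$$\nabla v_h^*=h^{-1/2}\,\Phi'\big(w(z,h)/\sqrt h\big)\,p_i(z,h)\quad\text{on }z+hT_i .\tag{6}$$

By (1) we have $p_i=\nu/\sigma$ on $\Gamma\times\{0\}$. Hence $Z_i:=p_i/|p_i|$ is smooth near this set. The elementwise constant field $Z_h:=\nabla v_h^*/|\nabla v_h^*|$ equals $Z_i(z,h)$ on $z+hT_i$.

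Using (1) again, we find for the nodes near $\Gamma$ that

$$\int_\Omega(Z_h\cdot\nabla\varphi_z+f\varphi_z)\,dx=h^dR[w](z,h),\tag{7}$$

where

$$R[w](x,h):=\int f(x+hY)\widehat\varphi_0(Y)\,dY+\sum_i|T_i|\sum_{k\in V_i}\frac{Z_i(x-hk,h)-Z_i(x,h)}h\cdot e_{ik}.$$

The residual $R[w]$ is smooth near $\Gamma\times\{0\}$. It is also defined for small perturbations of $w$, and it depends smoothly on any additional parameter on which $w$ depends smoothly. By (1), its value at $h=0$ is

$$R_0[w_0]:=f-\operatorname{div}\langle Z(\cdot,0)\rangle .$$

Put $n:=\nabla w_0/|\nabla w_0|$ and $\lambda:=w_0|\nabla w_0|$. Then

$$p_i(\cdot,0)=|\nabla w_0|\sum_{k\in V_i}G(\lambda,n\cdot k,0)\,e_{ik},\qquad G(\lambda,t,0)=t-\tfrac12\lambda t^2+\mathcal O(\lambda^2).$$

Consequently $Z_i(\cdot,0)$ is a smooth function of $(\lambda,n)$ alone, and

$$Z_i(\cdot,0)=n-\lambda b_i(n)+\mathcal O(\lambda^2).\tag{8}$$

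We have $\langle b\rangle=0$ by Lemma 2.1, and $n\cdot Z_i=1-\frac12|Z_i-n|^2$. Therefore there is a smooth function $H$ with

$$R_0[w_0]=f-\operatorname{div}\big(n+\lambda^2H(\lambda,n)\big),\qquad n\cdot H(0,n)=-\tfrac12\kappa(n).\tag{9}$$

### 5.2. Solution to all orders

For $j\ge0$ we consider on $\Gamma$ the operators

$$L_j\phi:=-\sigma^{-1}\operatorname{div}_\Gamma(\sigma^2\nabla_\Gamma\phi)+(j+1)^2\kappa\sigma^{-3}\phi .$$

They are elliptic and symmetric with respect to $\sigma\,ds$. They are positive definite, because $\kappa\ge0$ does not vanish identically on any component of $\Gamma$. Hence each $L_j$ is a bijection of $C^\infty(\Gamma)$.

**Lemma 5.1.** *(i) We have $R_0[r/\sigma]=\mathcal O(r^2)$.*

*(ii) Let $w_0$ be admissible and let $\omega=(r/\sigma)^j\phi+\mathcal O(r^{j+1})$ with $\phi\in C^\infty(\Gamma)$ and $j\ge0$. Then*

$$R_0'[w_0]\omega:=\frac d{dt}\Big|_{t=0}R_0[w_0+t\omega]=(r/\sigma)^jL_j\phi+\mathcal O(r^{j+1}).$$

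*Proof.* (i) For $w_0=r/\sigma$ we have

$$\operatorname{div}(\lambda^2H)=2w_0|\nabla w_0|^3\,n\cdot H(0,n)+\mathcal O(r^2)=-w_0\kappa\sigma^{-3}+\mathcal O(r^2).$$

By (9) and Lemma 3.2 we get $R_0[w_0]=-w_0(L\sigma-\kappa\sigma^{-3})+\mathcal O(r^2)$. The claim follows from (5).

(ii) Write $\omega=w_0^j\widetilde\phi$ with a smooth function $\widetilde\phi$ that equals $\phi$ on $\Gamma$. The variations of $n$ and $\lambda$ are

$$\dot n=w_0^jX,\quad X:=\frac{P_n\nabla\widetilde\phi}{|\nabla w_0|},\qquad\dot\lambda=(j+1)w_0^j\,\widetilde\phi\,|\nabla w_0|+\mathcal O(r^{j+1}).$$

Since $X\cdot\nabla w_0=0$, we have $\operatorname{div}\dot n=w_0^j\operatorname{div}X$. On $\Gamma$ we have $X=\sigma\nabla_\Gamma\phi$, and the tangential part of $\partial_\nu\nabla w_0$ is $-\sigma^{-2}\nabla_\Gamma\sigma$. Differentiating $X\cdot\nabla w_0=0$ in the direction $\nu$ thus gives $\nu\cdot\partial_\nu X=X\cdot\nabla_\Gamma\sigma/\sigma$. It follows that on $\Gamma$

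$$\operatorname{div}X=\operatorname{div}_\Gamma X+\nu\cdot\partial_\nu X=\sigma^{-1}\operatorname{div}_\Gamma(\sigma^2\nabla_\Gamma\phi).$$

The variation of $\lambda^2H(\lambda,n)$ is

$$2(j+1)w_0^{j+1}\widetilde\phi\,|\nabla w_0|^2H(0,n)+\mathcal O(r^{j+2}).$$

By (9) its divergence is $-(j+1)^2\kappa\sigma^{-3}\phi\,w_0^j+\mathcal O(r^{j+1})$. Inserting both contributions into (9) proves the claim. □

We use Borel's lemma [13, Thm. 1.2.6]. It states that every formal power series in one variable, whose coefficients are smooth functions of further variables in a compact set, is the Taylor series of a smooth function.

**Proposition 5.2** (Consistency)**.** *There is a smooth function $w$ on $\overline\Omega\times[0,1]$ such that $w_0=w(\cdot,0)$ is admissible, has the sign of $r$, and such that near $\Gamma\times\{0\}$*

$$|R[w]|\le C_N(|r|+h)^N\qquad\text{for every }N.\tag{10}$$

*Proof.* We first construct $w_0$, starting from $w^{(2)}:=r/\sigma$. Suppose that $w^{(j)}$ is admissible and that $R_0[w^{(j)}]=(r/\sigma)^j\phi_j+\mathcal O(r^{j+1})$ for some $j\ge2$. For $j=2$ this is Lemma 5.1(i). Set

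$$w^{(j+1)}:=w^{(j)}-(r/\sigma)^jL_j^{-1}\phi_j .$$

All functions on the segment from $w^{(j)}$ to $w^{(j+1)}$ are admissible. Integrating Lemma 5.1(ii) along it gives $R_0[w^{(j+1)}]=\mathcal O(r^{j+1})$. Borel's lemma provides $w_0$ with $w_0-w^{(j)}=\mathcal O(r^j)$ for all $j$, and then $R_0[w_0]$ is flat.

The same induction applies to the linear operator $R_0'[w_0]$, now beginning with $j=0$. It shows that for every smooth $F$ there is a smooth $\omega$ such that $R_0'[w_0]\omega+F$ is flat.

For $l\ge1$, smooth dependence on parameters gives

$$R[w+h^l\omega]=R[w]+h^lR_0'[w_0]\omega+\mathcal O(h^{l+1}).$$

We can therefore choose $w_1,w_2,\dots$ successively so that the Taylor coefficients of $h^0,\dots,h^l$ in $R[w_0+hw_1+\dots+h^lw_l]$ are flat. By Borel's lemma there is a smooth $w$ with Taylor series $\sum_lh^lw_l$. All derivatives of $R[w]$ then vanish on $\Gamma\times\{0\}$, which is (10).

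Finally, we use a cutoff function to join $w$, away from $\Gamma$, to a smooth function with the sign of $r$. □

This function $w$ is fixed from now on. We have $c|r|\le\operatorname{sign}(r)\,w_0\le C|r|$ and $|w-w_0|\le Ch$, and hence

$$|v_h^*-u|+\sqrt h\,|\nabla v_h^*|\le Ce^{-cr^2/h}\quad\text{in }\Omega .\tag{11}$$

For $|x-z|\le Ch$ we have $|w(z,h)^2-w_0(x)^2|\le Ch$. Thus (6) gives, in a fixed neighborhood of $\Gamma$ and for small $h$,

$$c\le\sqrt h\,e^{w_0^2/(2h)}|\nabla v_h^*|\le C,\qquad|Z_h-\nu|\le C(|r|+h).\tag{12}$$

## 6. Stability

We first show that small energy forces $\nabla v_h$ to be almost parallel to $Z_h$. At nodes on $\Gamma$ we use the conventions $u(z)=0$ and $\operatorname{sign}\psi(z)=-1$.

**Proposition 6.1** (Discrete calibration)**.** *Let $N\ge4$ be even and let $\rho>0$ be sufficiently small, depending on $N$. For small $h$ and all $v_h\in\mathcal S^1(\mathcal T_h)\cap K$ we have*

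$$E(v_h)-E(v_h^*)\ge c\int_{U_{\rho/2}}(|\nabla v_h|-Z_h\cdot\nabla v_h)\,dx+c\sum_{z\in\mathcal N_h}\beta_z|\psi(z)|^{N+1}|v_h(z)-u(z)|-Ch^{N/3}.$$

*Proof.* Let $\vartheta$ be smooth, even and nondecreasing on $[0,\infty)$, with $\vartheta(t)=t^N$ for $|t|\le1/2$ and $\vartheta(t)=1$ for $|t|\ge3/4$. In $U_\rho$ we set

$$\theta:=\vartheta(\psi/\rho),\qquad q_h:=\theta m+(1-\theta)Z_h .$$

We also define

$$\mathcal D(v):=\int_{U_\rho}(|\nabla v|-q_h\cdot\nabla v)\,dx,\qquad\ell(v):=\int_{U_\rho}(q_h-m)\cdot\nabla v\,dx+\int_\Omega\mu v\,dx .$$

We apply the lower bound of Proposition 3.3 to $v_h$ and the upper bound to $v_h^*$. With (11) this gives

$$E(v_h)-E(v_h^*)\ge\mathcal D(v_h)-\mathcal D(v_h^*)+\ell(v_h-v_h^*)-Ce^{-c/h}.\tag{13}$$

Since $|m|=|Z_h|=1$ and $\theta\le1/2$ in $U_{\rho/2}$, we have

$$\mathcal D(v_h)\ge\frac12\int_{U_{\rho/2}}(|\nabla v_h|-Z_h\cdot\nabla v_h)\,dx .$$

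The definition of $Z_h$ and (11) give

$$\mathcal D(v_h^*)\le2\int_{U_\rho}\theta|\nabla v_h^*|\,dx\le Ch^{(N-1)/2}.$$

To treat $\ell$, we claim that for every node $z$, with $t:=|\psi(z)|$,

$$-\operatorname{sign}(\psi(z))\,\ell(\varphi_z)\ge\beta_z\big(ct^{N+1}-Ch^{N/3}\big),\qquad|\ell(\varphi_z)|\le C\beta_z(t+h)^{N-1}.\tag{14}$$

If $t\ge7\rho/8$, then $\ell(\varphi_z)=\int_\Omega\mu\varphi_z\,dx$. In this case (14) follows from (3) and the definition of $\mu$.

If $t<7\rho/8$, then $\varphi_z$ is supported in $U_\rho$ and $\beta_z=h^d$. Integration by parts gives $\ell(\varphi_z)=\int_\Omega(q_h\cdot\nabla\varphi_z+f\varphi_z)\,dx$. We write

$$q_h=(1-\theta(z))Z_h+\theta(z)m+(\theta-\theta(z))(m-Z_h).$$

On the support of $\varphi_z$ we have $|\nabla\theta|+|D^2\theta|\le C(t+h)^{N-2}$. On its elements of class $i$ we have $m-Z_h=m(z)-Z_i(z,0)+\mathcal O(h)$. We apply (7) to the first term of $q_h$, integration by parts to the second, and (2) to the third. The result is

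$$\begin{aligned}h^{-d}\ell(\varphi_z)={}&(1-\theta(z))R[w](z,h)+\theta(z)\mu(z)\\&-\nabla\theta(z)\cdot\big(m(z)-\langle Z(z,0)\rangle\big)+\mathcal O\big(h(t+h)^{N-2}\big).\end{aligned}$$

Together with (10) this proves the second bound in (14).

The term containing $\nabla\theta$ has a favorable sign. Indeed, $\operatorname{sign}(\psi)\nabla\theta=|\nabla\theta|\,m$, and $m\cdot(m-\langle Z\rangle)\ge0$ because $|\langle Z\rangle|\le1$. Using (3), (10) and $\theta(z)\ge(t/2\rho)^N$, we obtain

$$-\operatorname{sign}(\psi(z))\,h^{-d}\ell(\varphi_z)\ge\tfrac12(2\rho)^{-N}t^{N+1}-C_0(t+h)^{N+1}-Ch(t+h)^{N-2},$$

where $C_0$ does not depend on $\rho$. We require $\rho$ to be so small that $\frac12(2\rho)^{-N}\ge2^NC_0+2$. Young's inequality gives

$$Ch(t+h)^{N-2}\le t^{N+1}+C'h^{N/3},$$

and the first bound in (14) follows.

Since $v_h\in K$, we have $v_h(z)-u(z)=-\operatorname{sign}(\psi(z))\,|v_h(z)-u(z)|$. We apply the first bound in (14) to $v_h-u$, and the second bound with (11) to $v_h^*-u$. This yields

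$$\ell(v_h-v_h^*)\ge c\sum_z\beta_z|\psi(z)|^{N+1}|v_h(z)-u(z)|-Ch^{N/3}-Ch^{(N-1)/2}.$$

As $(N-1)/2\ge N/3$, inserting these estimates into (13) completes the proof. □

*Proof of Theorem 4.2.* Let $N\ge4$ be even and put

$$\delta:=h^{-(d+3)/2}(\varepsilon+h^{N/3})^{1/2}.$$

Since $N$ is arbitrary, it suffices to prove $\|v_h-v_h^*\|_{L^\infty(\Omega)}\le C\delta$. The last assertion of the theorem then follows from an inverse estimate. Both functions take values in $[0,1]$, so we may assume that $\delta\le1$. Note also that $e^{-c/h}\le C\delta$.

*Step 1: Elementwise estimates.* We have $E(v_h)\le E(v_h^*)+\varepsilon$. Hence the integral and the sum in Proposition 6.1 are both bounded by $Ch^{d+3}\delta^2$. With $\beta_z\ge ch^d$ and (11) we conclude that, for every fixed $\rho'>0$,

$$|v_h-u|+|v_h^*-u|\le C\delta\quad\text{in }\Omega\setminus U_{\rho'}.\tag{15}$$

On an element $T\subset U_{\rho/2}$ we decompose

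$$\nabla v_h=a_T\nabla v_h^*+\xi_T,\qquad a_T\in\mathbb R,\quad\xi_T\perp\nabla v_h^* .$$

We have $|\xi_T|^2\le2|\nabla v_h|(|\nabla v_h|-Z_h\cdot\nabla v_h)$ and $|\nabla v_h|\le C/h$. Therefore

$$|\xi_T|\le Ch\delta.\tag{16}$$

*Step 2: One normal segment.* Fix a component $\Gamma'$ of $\Gamma$ and a point $s_0\in\Gamma'$ such that $\nu(s_0)$ is not normal to any side. Let $I_0$ be the normal segment through $s_0$ on which $|\psi|\le\rho/4$. By (12) we may take $\rho$ so small that, on all elements meeting $I_0$, the field $Z_h$ stays a fixed distance away from the normals of all sides.

Suppose that two such elements $T,T'$ share a side with normal $n_S$. The tangential derivatives of $v_h$ and of $v_h^*$ are continuous across this side, so

$$(a_T-a_{T'})\,P_{n_S}\nabla v_h^*|_{T'}=P_{n_S}(\xi_{T'}-\xi_T).$$

By (16) and the choice of $\rho$,

$$|a_T-a_{T'}|\,\big|\nabla v_h^*|_{T'}\big|\le Ch\delta.\tag{17}$$

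Let $T^0$ be an element containing $s_0$ and put $a:=a_{T^0}$. By (12) we have $|a|\le Ch^{-1/2}$. The elements containing a given point are connected through sides containing that point. Hence every element $T$ meeting $I_0$ is the end of a chain $T^0,\dots,T^l=T$ with $l\le C/h$, in which consecutive elements share a side and which meets $I_0$ in points moving monotonically away from $s_0$.

The function $|w_0|$ increases along both halves of $I_0$. So (12) gives $\big|\nabla v_h^*|_{T}\big|\le C\big|\nabla v_h^*|_{T^j}\big|$ for all $j\le l$. We may thus sum (17) along the chain and obtain

$$|a_T-a|\,\big|\nabla v_h^*|_T\big|\le C\delta .$$

With (16) we get $|\nabla(v_h-av_h^*)|\le C\delta$ on all elements meeting $I_0$. Therefore $v_h-av_h^*$ varies by at most $C\delta$ on $I_0$.

At both endpoints of $I_0$ the function $v_h^*$ is exponentially close to $u$, and (15) holds. At the endpoint outside $\Sigma$ this gives $|v_h-av_h^*|\le C\delta$, and the same bound then holds on all of $I_0$. At the endpoint in $\Sigma$ it follows that $|1-a|\le C\delta$. Altogether,

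$$|v_h-v_h^*|\le C\delta\quad\text{on }I_0.\tag{18}$$

*Step 3: Transport along level sets.* Choose $\rho'<\rho/4$ such that $\sup_{U_{\rho'}}|w_0|<\inf_{\partial U_{\rho/4}}|w_0|$. Let $x$ be a point in the component of $U_{\rho'}$ that contains $\Gamma'$. We have

$$\Phi\big((w_0-Ch)/\sqrt h\big)\le v_h^*\le\Phi\big((w_0+Ch)/\sqrt h\big).$$

For small $h$, the value $v_h^*(x)$ is therefore attained on every normal segment of $U_{\rho/4}$ over $\Gamma'$.

By (12) we may assume that $\nu\cdot\nabla v_h^*\ge\frac12|\nabla v_h^*|>0$ in $U_{\rho/2}$. The level set of $v_h^*$ through $x$ is then a graph over $\Gamma'$ whose Lipschitz constant is independent of $h$ and $x$. It contains a Lipschitz curve $X(t)$ of length at most $C$ that joins $x$ to a point $x'\in I_0$.

For each closed element $T$ and almost every $t$ with $X(t)\in T$, we have $\nabla v_h^*|_T\cdot X'(t)=0$. Hence $\frac d{dt}v_h(X(t))=\xi_T\cdot X'(t)$ for these $t$. By (16) we get $|v_h(x)-v_h(x')|\le Ch\delta$, while $v_h^*(x)=v_h^*(x')$. Thus (18) extends to $U_{\rho'}$, and (15) covers the rest of $\Omega$. □

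## 7. Application to piecewise constant segmentation

Throughout this section (A1)–(A3) hold and $h$ is sufficiently small. Near $\Gamma$ we use the stretched variable $y:=r/(\sigma\sqrt h)$. We have

$$|w/\sqrt h-y|\le C\sqrt h\,(1+y^2),\qquad\nabla w_0=(1+\mathcal O(r))\nabla(r/\sigma)+\mathcal O(r^2).$$

From (6), (8) and (11) we therefore obtain, in a fixed neighborhood $U$ of $\Gamma$,

$$|v_h^*-\Phi(y)|+\big|\sigma\sqrt h\,|\nabla v_h^*|-\Phi'(y)\big|\le C\sqrt h\,e^{-cy^2},\tag{19}$$

$$Z_h=n_\sigma-r\sigma^{-2}b_i(\nu)+\mathcal O(r^2+h)\quad\text{on elements of class }i.\tag{20}$$

### 7.1. Choice of the threshold

**Theorem 7.1** (Thresholding)**.** *Fix $\gamma\in(0,1)$. There is a Lipschitz continuous function $\zeta$ on $\Gamma$, depending on $h$ and $\gamma$, such that $\{u_h=\gamma\}=\{s+\zeta(s)\nu(s):s\in\Gamma\}$ and*

$$\|\zeta-\sqrt h\,\Phi^{-1}(\gamma)\,\sigma\|_{L^\infty(\Gamma)}\le Ch.\tag{21}$$

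*Let $A:=\{u_h>\gamma\}$.*

*(i) If $\gamma=1/2$, then $\|\zeta\|_{W^{1,\infty}(\Gamma)}\le Ch$ and $E(\chi_A)-E(u)\le Ch^2$.*

*(ii) If $\gamma\ne1/2$, then $ch\le E(\chi_A)-E(u)\le Ch$.*

*Proof.* By Theorem 4.2 and (11) there is $y_0$ such that $|u_h-u|<\min\{\gamma,1-\gamma\}$ outside the open layer $\{|y|<y_0\}$. On the closure of the layer, Theorem 4.2, (12) and (19) give

$$u_h=\Phi(y)+\mathcal O(\sqrt h),\qquad|\nabla u_h|\ge ch^{-1/2},\qquad\frac{\nabla u_h}{|\nabla u_h|}=\nu+\mathcal O(|r|+h).$$

Hence $u_h$ takes the value $\gamma$ exactly once on each normal segment of the layer. At this point $y=\Phi^{-1}(\gamma)+\mathcal O(\sqrt h)$, which proves (21). The estimate for the direction of $\nabla u_h$ shows that the Lipschitz constant of $\zeta$ is at most $C(\|\zeta\|_{L^\infty(\Gamma)}+h)$.

Let $\nu_A$ be the inner normal of $A$. The divergence theorem gives

$$E(\chi_A)-E(u)=\frac12\int_{\partial A\cap\Omega}|\nu_A-m|^2\,ds+\int_{A\triangle\Sigma}(f-\operatorname{div}m)(\chi_A-u)\,dx .$$

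By (3) and Lemma 3.2 the right-hand side lies between $c\|\zeta\|^2_{L^2(\Gamma)}$ and $C\|\zeta\|^2_{W^{1,\infty}(\Gamma)}$. Since $\Phi^{-1}(\gamma)=0$ only for $\gamma=1/2$, both (i) and (ii) follow. □

For given $f$, Algorithm 7.3 of [2] produces the union $\Sigma_{h,\gamma}$ of all elements with $u_h\ge\gamma$ at every vertex.

**Corollary 7.2.** *For fixed $\gamma\in(0,1)$ the Hausdorff distance between $\partial\Sigma_{h,\gamma}\cap\Omega$ and $\Gamma$ equals*

$$\sqrt h\,|\Phi^{-1}(\gamma)|\max_\Gamma\sigma+\mathcal O(h).$$

*For $\gamma=1/2$ it lies between $ch$ and $Ch$.*

*Proof.* The sets $\Sigma_{h,\gamma}$ and $\{u_h\ge\gamma\}$ differ only on elements that meet $\{u_h=\gamma\}$. By (21), the set $\partial\Sigma_{h,\gamma}\cap\Omega$ is therefore contained in $\{|r-\sqrt h\,\Phi^{-1}(\gamma)\sigma|\le Ch\}$, and it meets every normal segment. This proves the formula.

This boundary contains a side that meets the normal segment through a point $s_0$ as in Section 4. Since $\nu(s_0)$ is not normal to that side, the values of $r$ at two of its vertices differ by at least $ch$. This gives the lower bound. □

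### 7.2. Error of the relaxed solution

**Proposition 7.3.** *We have*

$$\|u-u_h\|_{L^1(\Omega)}=\sqrt{\frac{2h}\pi}\int_\Gamma\sigma\,ds+\mathcal O(h),\qquad E(u_h)-E(u)=h\int_\Gamma\frac\kappa{\sigma^2}\,ds+\mathcal O(h^{3/2}).$$

*Both leading coefficients are positive.*

*Proof.* By Theorem 4.2 we may replace $u_h$ by $v_h^*$. By (11), all contributions from $\Omega\setminus U$ are exponentially small. In $U$ the volume element is $dx=\sigma\sqrt h\,(1+\mathcal O(r))\,dy\,ds$. The first formula follows from (19) and $\int_{\mathbb R}\Phi(-|y|)\,dy=\sqrt{2/\pi}$.

For the second formula, the divergence theorem gives

$$E(v_h^*)-E(u)=\frac12\int_U|Z_h-n_\sigma|^2|\nabla v_h^*|\,dx+\int_U(f-\operatorname{div}n_\sigma)(v_h^*-u)\,dx+\mathcal O(e^{-c/h}).$$

By (19) and (20), the first integrand on elements of class $i$ is

$$\sqrt h\,\sigma^{-3}y^2\Phi'(y)\,|b_i(\nu)|^2+\mathcal O(he^{-cy^2}).$$

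For each $i$, the gradient of the leading term is $\mathcal O(e^{-cy^2})$. Freezing it on the cells $z+h\bigcup_iT_i$ shows that replacing $|b_i(\nu)|^2$ by its average $\kappa$ changes the integral by $\mathcal O(h^{3/2})$. Since $\int_{\mathbb R}y^2\Phi'(y)\,dy=1$, the first term equals $\frac h2\int_\Gamma\kappa\sigma^{-2}\,ds+\mathcal O(h^{3/2})$.

By Lemma 3.2 and (19), the second integrand is

$$\sqrt h\,(L\sigma)\,|y|\,\Phi(-|y|)+\mathcal O(he^{-cy^2}).$$

Since $\int_{\mathbb R}|y|\Phi(-|y|)\,dy=1/2$, the second term equals $\frac h2\int_\Gamma\sigma L\sigma\,ds+\mathcal O(h^{3/2})$. Equation (5) concludes the proof. □

### 7.3. Extrapolation

Let $J\ge1$, and suppose that the family of triangulations contains the mesh sizes $h_j:=2^{-j}h$ for $j=0,\dots,J-1$. Let $\alpha_0,\dots,\alpha_{J-1}$ be the Richardson weights, defined by

$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_j2^{-jl}=0\quad\text{for }1\le l<J .$$

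At the nodes $z\in\mathcal N_h$ with $1/4\le u_h(z)\le3/4$ we define the computable values

$$W_h(z):=\sum_{j=0}^{J-1}\alpha_j\sqrt{h_j}\;\Phi^{-1}\big(u_{h_j}(z)\big).$$

Let $W_h$ also denote their continuous, piecewise tensor product interpolant of degree $J$. It is taken on a partition of the lattice into blocks of $J^d$ cells, using those blocks on which all nodal values are defined.

**Corollary 7.4** (Arbitrary order)**.** *The Hausdorff distance between $\{W_h=0\}$ and $\Gamma$ is at most $Ch^J$.*

*Proof.* By Theorem 4.2, (11) and (19), the nodes in question satisfy $|r(z)|\le C\sqrt h$, and they include all nodes with $|r(z)|\le c\sqrt h$. They are also nodes of the finer meshes. The values $u_{h_j}(z)$ lie in a fixed compact subset of $(0,1)$, on which $\Phi^{-1}$ is Lipschitz continuous. Theorem 4.2 therefore gives

$$\sqrt{h_j}\,\Phi^{-1}(u_{h_j}(z))=w(z,h_j)+\mathcal O(h^J).$$

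Taylor expansion of $w$ with respect to $h$ shows that $W_h(z)=w_0(z)+\mathcal O(h^J)$. As $w_0$ is smooth, $|W_h-w_0|\le Ch^J$ holds on all blocks that are used.

Since $\operatorname{sign}(r)\,w_0\ge c|r|$, every zero of $W_h$ satisfies $|r|\le Ch^J$. For the same reason, $W_h$ changes sign on every normal segment within the distance $Ch^J$ of $\Gamma$. □
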